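\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{primal}{Primal Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}

\title{Strong Duality of Stochastic LQR under Arbitrarily Many Quadratic
Constraints: Alternating Gains Replace Randomization}
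\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual learning methods for the stochastic linear-quadratic regulator (LQR) rest on the fact that its non-convex covariance formulation has no duality gap. Under non-convex quadratic constraints this fails, and the known general solution injects random noise into the input. This work shows that a short cycle of deterministic gains does exactly as well. For a system with $n$ states, $m$ inputs, and additive and multiplicative noise, we first construct an analytic diffeomorphism between the stabilizing $T$-periodic gains and the randomized linear policies with $(T-1)n$ noise channels. It preserves all quadratic costs at once. On the optimization side, we deduce that strong duality holds for every finite family of quadratic constraints if and only if $(T-1)n\ge m$, and that the same inequality characterizes the absence of spurious local minimizers. Thus, when $m\le n$, two alternating gains are optimal among all policies, however many constraints there are. For shorter periods we find the exact number of constraints that can be tolerated. On the learning side, we show that the optimal gains are greedy for one time-invariant Q-function, and that a primal-dual iteration reaches the global minimum of a penalized cost from almost every starting point. A closed-form example illustrates the results.
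\end{abstract}

\section{Introduction}

The linear-quadratic regulator (LQR) is a standard test case for relating reinforcement learning (RL) to optimization. Written in terms of a feedback gain and a second-moment matrix, it is a non-convex program. Lee and Hu \cite{leehu} showed that this program has zero duality gap in the noise-free case, and that its multiplier is the Q-function. Li, Qin, Zheng, Wang and Kang \cite[Theorem~2]{li} proved strong duality for the discounted problem with additive noise, and identified the resulting primal-dual iteration with policy iteration (PI). Their duality theorem is the result that we extend.

Later work has broadened the setting. Multiplicative noise is treated in \cite{jiang,guo}, mean-field systems in \cite{mf}, and continuous-time systems with singular initial covariance in \cite{watanabe}. Side constraints have also been added: one energy constraint in \cite{leekim}, and several cost constraints in \cite{zhao}. In these two works the weights are positive semidefinite, so each Lagrangian is again an ordinary LQR cost.

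Many specifications are not of that kind. A lower bound on the input energy, a bound on a correlation, and a prescribed covariance are all non-convex. Gattami \cite{gattami10,gattami14} solved problems with any number of such constraints by semidefinite programming (SDP); see also \cite{gramlich}. The optimal policy obtained in this way is a linear feedback \emph{plus an independent random signal}. Time sharing is another classical way to convexify \cite{altman,megretski}, but its switching pattern depends on the target or involves arbitrarily long intervals. Closest to our approach is a result on closed-loop identification by S\"oderstr\"om, Ljung and Gustavsson \cite{soderstrom}: switching among at least $1+m/n$ regulators can replace an external signal in making the data informative. That result concerns the nonsingularity of a moment matrix. It does not say which moment matrices can be attained.

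Two questions therefore arise. Can deterministic linear gains, used on a short fixed schedule, close the duality gap for any number of constraints? If so, can they be found by local search? We answer both affirmatively, through the following contributions.
\begin{enumerate}
\item We prove that $T$-periodic gains and randomized linear policies with $(T-1)n$ noise channels differ only by a global change of coordinates, which leaves the moment matrix unchanged (Theorem~\ref{thm-equiv}). To our knowledge, neither this equivalence nor the resulting description of the attainable moments was known.
\item We determine, for every plant, period and number of constraints, whether strong duality always holds (Theorem~\ref{thm-dual}). The period $1+\lceil m/n\rceil$ suffices for arbitrarily many indefinite constraints, and no shorter period does. This removes the convexity assumed in \cite{leekim,zhao} and the randomization used in \cite{gattami10,gattami14,gramlich}. The theorem of \cite{li} is the case of period one without constraints.
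\item We show that the same period is necessary and sufficient to exclude spurious local minimizers (Theorem~\ref{thm-local}). We then give a globally convergent primal-dual algorithm (Theorem~\ref{thm-alg}) and interpret the optimality conditions in terms of PI (Theorem~\ref{thm-pi}).
\end{enumerate}

Section~\ref{sec-pre} sets up the problem, and Section~\ref{sec-equiv} proves the equivalence. Section~\ref{sec-opt} treats duality, local minimizers and the algorithm. Section~\ref{sec-pi} makes the link with PI and gives an example. Section~\ref{sec-con} concludes. Two longer proofs are placed in the appendices.

\emph{Notations:} A prime denotes transposition and $\rho$ the spectral radius. $\Sym^n$ and $\Sym^n_+$ are the sets of symmetric and of positive semidefinite $n\times n$ matrices. A matrix $M\in\Sym^{n+m}$ has blocks $M_{11}\in\Sym^n$, $M_{21}=M_{12}'$ and $M_{22}\in\Sym^m$. For $F\in\R^{m\times n}$ we write $\bar F=[I_n\ F']'$. Phase indices run over $\{0,\dots,T-1\}$ and are read modulo $T$. Norms and adjoints come from the trace inner product. Analytic means real-analytic.

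\section{Problem Formulation and Preliminaries}\label{sec-pre}

The plant is
\begin{equation}\label{sys}
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^m .
\end{equation}
The pairs $(A_k,B_k)$ are i.i.d.\ with finite second moments; constant matrices give the plant of \cite{li}. The $w_k$ are i.i.d.\ with mean zero and covariance $\sigma_w^2\succ0$. Put $v_k=[x_k'\ u_k']'$. As in \cite{li}, the initial vector $v_0$ is given, with $\E[v_0v_0']=\Gamma\succeq0$. The two noise sequences and $v_0$ are independent.

A \emph{policy} chooses $u_k$, $k\ge1$, from $v_0,\dots,v_{k-1},x_k$ and possibly from independent random variables. For a discount factor $\gamma\in(0,1)$, the policy is \emph{admissible} if its moment matrix
\[
S\triangleq\sum_{k\ge0}\gamma^k\,\E[v_kv_k']
\]
is finite.

\begin{problem}[Constrained Stochastic LQR Problem]\label{prob}
Given arbitrary $\Lambda_0,\dots,\Lambda_\ell\in\Sym^{n+m}$ and $c\in\R^\ell$, minimize $\tr(\Lambda_0S)$ over all admissible policies subject to
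\[
g_i(S)\triangleq\tr(\Lambda_iS)-c_i\le0,\qquad i=1,\dots,\ell .
\]
The infimum is denoted by $J^*\in[-\infty,+\infty]$.
\end{problem}

Define
\[
\M(S)\triangleq\gamma\,\E\big([A_k\ B_k]S[A_k\ B_k]'\big),\qquad
W\triangleq\frac{\gamma}{1-\gamma}\sigma_w^2,\qquad \Omega\triangleq\M(\Gamma)+W .
\]
By \eqref{sys},
\begin{equation}\label{rec}
\gamma^{k+1}\E[x_{k+1}x_{k+1}']=\M\big(\gamma^k\E[v_kv_k']\big)+\gamma^{k+1}\sigma_w^2 .
\end{equation}
Summing over $k$ shows that every admissible policy has its moment matrix in the closed convex set
\[
\cS\triangleq\Gamma+\cY,\qquad \cY\triangleq\{Y\in\Sym_+^{n+m}:Y_{11}=\M(Y)+\Omega\}.
\]

Our subject is periodic feedback, but the proofs pass through more general switching rules. A \emph{schedule} consists of a row-stochastic $T\times T$ matrix $p$ and matrices $\Omega_t\succ0$ with $\sum_t\Omega_t=\Omega$. For gains $\bF=(F_0,\dots,F_{T-1})$, consider the equations
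\begin{equation}\label{lyap}
Z_t=\T(Z)_t+\Omega_t,\qquad \T(Z)_t\triangleq\sum_jp_{jt}\,\M(\bar F_jZ_j\bar F_j').
\end{equation}
Let $\cF(p)$ be the open set of all $\bF$ with $\rho(\T)<1$. We call these gains \emph{stabilizing}; this is mean-square stability of the discounted system.

\begin{lemma}\label{lem-lyap}
Equation \eqref{lyap} has a solution with all $Z_t\succeq0$ if and only if $\bF\in\cF(p)$. The solution is then unique and analytic in $\bF$, it satisfies $Z_t\succeq\Omega_t$, and
\[
S(\bF)\triangleq\Gamma+\sum_t\bar F_tZ_t\bar F_t'\in\cS .
\]
\end{lemma}
\begin{proof}
The map $\T$ preserves the semidefinite order. If $\rho(\T)<1$, the Neumann series gives the solution and its stated properties, and summing \eqref{lyap} over $t$ gives $S(\bF)\in\cS$. Conversely, a semidefinite solution has $Z_t\succ0$ and $\T(Z)\preceq(1-\epsilon)Z$ for some $\epsilon\in(0,1)$. Every tuple of symmetric matrices lies between two multiples of $Z$, so $\T^k\to0$.
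\end{proof}

For the $T$-periodic policy $u_k=F_{k\bmod T}\,x_k$, set
\[
\Gamma_0=\Gamma,\qquad\Gamma_t=0\ \ (t\ne0),\qquad W_t=\sum_{k\ge1,\ k\equiv t}\gamma^k\sigma_w^2 .
\]
The \emph{periodic schedule} has $p_{t,t+1}=1$ and $\Omega_t=\M(\Gamma_{t-1})+W_t$. We write $\cF_T$ for its set $\cF(p)$, and $\cF\triangleq\cF_1$. By \eqref{rec}, the sums $\sum_{k\ge1,\,k\equiv t}\gamma^k\E[x_kx_k']$ are given by the Neumann series of \eqref{lyap}. Hence the periodic policy is admissible exactly when $\bF\in\cF_T$, and its moment matrix is then $S(\bF)$.

\begin{assumption}
The set $\cF$ is nonempty.
\end{assumption}

This assumption is in force throughout. For $F\in\cF$ and $N\in\Sym^m$, define
\[
\hat S(F,N)\triangleq\Gamma+\bar FZ\bar F'+\diag(0,N),\quad\text{where}\quad
Z=\M\big(\bar FZ\bar F'+\diag(0,N)\big)+\Omega .
\]
If $N=GG'$, this is the moment matrix of the randomized policy $u_k=Fx_k+Ge_k$, where the $e_k$ are independent $\mathcal N(0,\frac{1-\gamma}{\gamma}I)$ vectors. The next lemma is the known parametrization behind \cite{gattami10,gattami14}.

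\begin{lemma}\label{lem-rand}
The map $\hat S$ is analytic, and it is a bijection from $\cF\times\Sym^m_+$ onto $\cS$. With $Y=S-\Gamma$, its inverse is
\begin{equation}\label{coord}
F=Y_{21}Y_{11}^{-1},\qquad N=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12},
\end{equation}
and $\rank Y=n+\rank N$.
\end{lemma}
\begin{proof}
The matrix $Z$ solves a nonsingular linear equation. If $N\succeq0$, then $Z\succeq\Omega$, so $\hat S(F,N)\in\cS$ and \eqref{coord} holds. Conversely, any $Y\in\cY$ has $Y_{11}\succeq\Omega$, and \eqref{coord} gives $Y=\bar FY_{11}\bar F'+\diag(0,N)$ with $N\succeq0$. Since $\M(\bar FY_{11}\bar F')\preceq Y_{11}-\Omega$, the argument of Lemma~\ref{lem-lyap} gives $F\in\cF$. The rank formula is that for a Schur complement.
\end{proof}

Thus $J^*$ is the value of the SDP that minimizes $\tr(\Lambda_0S)$ over $S\in\cS$ subject to $g_i(S)\le0$. \emph{Slater's condition} means that some $S\in\cS$ has $g_i(S)<0$ for all $i$.

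We call $\Lambda_0$ \emph{coercive} if the sublevel sets of $\tr(\Lambda_0S)$ in $\cS$ are bounded. Every $\Lambda_0\succ0$ is coercive. So is the cost in \cite{li}, where $(A,B)$ is constant, $\Lambda_0=\diag(Q,R)$, $Q\succeq0$, $R\succ0$, and $(A,Q^{1/2})$ is detectable. Indeed, a recession direction $D$ of a sublevel set satisfies $D\succeq0$, $D_{11}=\M(D)$ and $\tr(\Lambda_0D)\le0$. Hence $D=\diag(D_{11},0)$ and $Q^{1/2}D_{11}=0$. Choosing $C$ with $\tilde A=A+CQ^{1/2}$ stable gives $D_{11}=\gamma\tilde AD_{11}\tilde A'$, so $D=0$.

\section{Equivalency Between Periodic and Randomized Policies}\label{sec-equiv}

This section shows that switching among $T$ gains has exactly the effect of $(T-1)n$ channels of input noise.

\subsection{A Coupling Lemma}

The following lemma adapts the classical proof that a Riccati equation has at most one stabilizing solution. It compares the closed loop with a copy of itself started in another phase.

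\begin{lemma}\label{lem-couple}
Let $\bF\in\cF(p)$ and $H_0,\dots,H_{T-1}\in\Sym^n$, and put
\begin{equation}\label{K}
K_t\triangleq\diag(H_t,0)-\M^*\Big(\sum_ap_{ta}H_a\Big).
\end{equation}
If $\bar F_i'(K_i-K_j)\bar F_j=0$ for all $i\ne j$, then all the $H_t$ are equal.
\end{lemma}
\begin{proof}
The hypothesis, which is trivially true for $i=j$, reads
\begin{equation}\label{diff}
H_i-H_j=\gamma\,\E\Big[(A_k+B_kF_i)'\sum_{a,b}p_{ia}p_{jb}(H_a-H_b)\,(A_k+B_kF_j)\Big].
\end{equation}
Let $\theta_k$ and $\tilde\theta_k$ be Markov chains with transition matrix $p$, started at $i$ and $j$, and independent of each other and of the plant. From arbitrary vectors $y_0$ and $\tilde y_0$, run
\[
y_{k+1}=(A_k+B_kF_{\theta_k})y_k,\qquad
\tilde y_{k+1}=(A_k+B_kF_{\tilde\theta_k})\tilde y_k
\]
with the same matrices $(A_k,B_k)$. Conditioning on time $k$ and using \eqref{diff} shows that
\[
\gamma^k\,\E\big[y_k'(H_{\theta_k}-H_{\tilde\theta_k})\tilde y_k\big]=y_0'(H_i-H_j)\tilde y_0\qquad\text{for all }k .
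\]
The tuple $\big(\gamma^k\E[y_ky_k'\mathbf 1_{\{\theta_k=t\}}]\big)_t$ is propagated by $\T$. Hence $\gamma^k\E\|y_k\|^2\to0$, and likewise for $\tilde y_k$. By the Cauchy--Schwarz inequality the left-hand side tends to zero, so $H_i=H_j$.
\end{proof}

\subsection{The Change of Coordinates}

\begin{theorem}[Equivalency]\label{thm-equiv}
For every schedule, and in particular for the periodic one, there is an analytic diffeomorphism $\Psi:\cF\times\R^{m\times(T-1)n}\to\cF(p)$ such that
\[
S\big(\Psi(F,G)\big)=\hat S(F,GG').
\]
Consequently,
\begin{equation}\label{image}
\{S(\bF):\bF\in\cF(p)\}=\{S\in\cS:\rank(S-\Gamma)\le Tn\}.
\end{equation}
\end{theorem}

The claim is explicit when the phase is drawn uniformly at random at each step. We deform that schedule into the given one, and compensate by rotating a square-root factor of $S-\Gamma$. Integrating a vector field along a deformation is Moser's method \cite{moser}. Lemma~\ref{lem-couple} guarantees that the required rotation always exists.

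\begin{proof}
For $\tau\in[0,1]$, consider the schedule
\[
p^\tau_{jt}=\frac{1-\tau}{T}+\tau p_{jt},\qquad \Omega_t^\tau=\frac{1-\tau}{T}\Omega+\tau\Omega_t .
\]

\emph{Step 1: factors.} Let $V=[V_0\ \cdots\ V_{T-1}]$ with $V_t\in\R^{(n+m)\times n}$, and let $U_t$ be the top $n\times n$ block of $V_t$. Define the polynomial map $\Phi=(\Phi_t)_t$ by
\[
\Phi_t(V,\tau)\triangleq U_tU_t'-\sum_jp^\tau_{jt}\M(V_jV_j')-\Omega_t^\tau .
\]
Each $\bF\in\cF(p^\tau)$ has the \emph{canonical factor} $V_t=\bar F_tZ_t^{1/2}$, for which $\Phi(V,\tau)=0$ and $VV'=S(\bF)-\Gamma$. Conversely, if $\Phi(V,\tau)=0$, then $U_tU_t'\succeq\Omega_t^\tau\succ0$. Hence $V_t=\bar F_tU_t$ for unique gains $F_t$, and $Z_t=U_tU_t'$ solves \eqref{lyap}. By Lemma~\ref{lem-lyap}, $\bF\in\cF(p^\tau)$. Thus the zeros of $\Phi(\cdot,\tau)$ are the canonical factors multiplied on the right by block-diagonal orthogonal matrices.

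\emph{Step 2: rotations.} For every $V$ and $\tau$,
\[
\sum_t\Phi_t(V,\tau)=(VV')_{11}-\M(VV')-\Omega .
\]
This sum depends only on $VV'$. Let $\mathcal H=\{H\in(\Sym^n)^T:\sum_tH_t=0\}$. It follows that $\partial_\tau\Phi\in\mathcal H$, and that
\[
\mathcal D_{V,\tau}(\Xi)\triangleq\frac{d}{d\epsilon}\Phi(V+\epsilon V\Xi,\tau)\Big|_{\epsilon=0}
\]
maps the skew-symmetric $Tn\times Tn$ matrices into $\mathcal H$.

We claim that $\mathcal D_{V,\tau}$ is onto $\mathcal H$ whenever $\tau\in[0,1]$ and $\Phi(V,\tau)=0$. Let $H\in\mathcal H$ be orthogonal to its range, and define $K_t$ by \eqref{K} with $p^\tau$ in place of $p$. Up to a constant, $\sum_t\tr(H_t\Phi_t)=\sum_t\tr(V_t'K_tV_t)$. For $i\ne j$ and $C\in\R^{n\times n}$, let $\Xi$ have the blocks $\Xi_{ij}=C$ and $\Xi_{ji}=-C'$, and zeros elsewhere. Then $V_j$ moves in the direction $V_iC$ and $V_i$ in the direction $-V_jC'$, so
\[
0=\langle H,\mathcal D_{V,\tau}(\Xi)\rangle=2\tr\big(C'V_i'(K_j-K_i)V_j\big).
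\]
Since $C$ is arbitrary and $U_i,U_j$ are invertible, $\bar F_i'(K_i-K_j)\bar F_j=0$. By Lemma~\ref{lem-couple} the $H_t$ are equal. They sum to zero, so $H=0$, which proves the claim.

\emph{Step 3: the flow.} Let $\mathcal U$ be the open set of all $(V,\tau)$, with $\tau\in\R$, at which $\mathcal D=\mathcal D_{V,\tau}$ is onto $\mathcal H$. On $\mathcal U$ consider the analytic differential equation
\begin{equation}\label{ode}
\frac{dV}{d\tau}=V\,\Xi(V,\tau),\qquad
\Xi(V,\tau)\triangleq-\mathcal D^*(\mathcal D\mathcal D^*)^{-1}\partial_\tau\Phi(V,\tau).
\end{equation}
Along a solution, $\Phi$ is constant by construction, and $VV'$ is constant because $\Xi$ is skew-symmetric. For any fixed $Y$, the set
\[
\{(V,\tau):\tau\in[0,1],\ \Phi(V,\tau)=0,\ VV'=Y\}
\]
is compact, and by Step~2 it lies in $\mathcal U$. A solution that starts in this set therefore exists on all of $[0,1]$, and it depends analytically on its starting point.

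If $O$ is block-diagonal and orthogonal, then $\Phi(VO,\tau)=\Phi(V,\tau)$ and $\mathcal D_{VO,\tau}(\Xi)=\mathcal D_{V,\tau}(O\Xi O')$. Conjugation by $O$ is an isometry, so $\Xi(VO,\tau)=O'\Xi(V,\tau)O$. Thus $V(\tau)O$ is a solution whenever $V(\tau)$ is.

Given gains in $\cF(p^0)$, take their canonical factor, follow \eqref{ode} to $\tau=1$, and read off the gains as in Step~1. This is an analytic map $\cF(p^0)\to\cF(p)$ that preserves the moment matrix. The backward flow gives an analytic map in the other direction. By the preceding paragraph, neither map depends on the choice of factor. They are therefore inverse to each other.

\emph{Step 4: the uniform schedule.} Fix an orthogonal $Tn\times Tn$ matrix $O_0$ whose first block row is $T^{-1/2}[I_n\ \cdots\ I_n]$. Given $(F,G)$, let $Y=\hat S(F,GG')-\Gamma$, $Z=Y_{11}$, and
\begin{equation}\label{start}
V=\begin{bmatrix}Z^{1/2}&0\\ FZ^{1/2}&G\end{bmatrix}O_0 .
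\end{equation}
Then $VV'=Y$ and $U_t=(Z/T)^{1/2}$, so $\Phi_t(V,0)=(Z-\M(Y)-\Omega)/T=0$. Hence $V$ is the canonical factor of some $\bF\in\cF(p^0)$.

Conversely, for $\bF\in\cF(p^0)$, equation \eqref{lyap} shows that all $Z_t$ equal one matrix $Z/T$. The canonical factor then has the form \eqref{start} for a unique pair $(F,G)$. Since $VV'\in\cY$, Lemma~\ref{lem-rand} gives $F\in\cF$ and $VV'=\hat S(F,GG')-\Gamma$. These two correspondences are analytic and mutually inverse. Composing with Step~3 gives $\Psi$, and \eqref{image} follows from Lemma~\ref{lem-rand}.
\end{proof}

The proof is constructive: an optimal solution of the SDP is converted into periodic gains by \eqref{coord}, \eqref{start} and \eqref{ode}. The theorem also applies to static gains. Taking $T=2$, $p=I_2$ and $\Omega_t=\Omega/2$ shows that, for $m\le n$, every matrix in $\cS$ is the midpoint of the moment matrices of two static stabilizing gains.

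\section{Optimization-Based Method}\label{sec-opt}

From now on the schedule is the periodic one.

\subsection{Primal-Dual Formulation}

\begin{primal}\label{primal}
With $S=\sum_tS_t$, solve
\begin{align*}
J_p(T)\triangleq\inf_{F_t\in\R^{m\times n},\ S_t\succeq0}\ &\tr(\Lambda_0S)\\
\text{s.t.}\quad&g_i(S)\le0,\qquad i=1,\dots,\ell,\\
&S_t=\Gamma_t+\bar F_t\big(\M(S_{t-1})+W_t\big)\bar F_t',\qquad t=0,\dots,T-1 .
\end{align*}
\end{primal}

The substitution $Z_t=\M(S_{t-1})+W_t$ turns the equality constraints into \eqref{lyap}. By Lemma~\ref{lem-lyap}, Primal Problem~\ref{primal} is Problem~\ref{prob} restricted to $\bF\in\cF_T$, with $S=S(\bF)$. For $T=1$, $\ell=0$, $\Gamma\succ0$ and constant $(A,B)$, it is the primal problem of \cite{li}.

For $\lambda\in\R^\ell_+$, put $\Lambda(\lambda)=\Lambda_0+\sum_i\lambda_i\Lambda_i$. With multipliers $\bP=(P_t)_t$ in $\Sym^{n+m}$, the Lagrangian is
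\[
L\triangleq\tr\big(\Lambda(\lambda)S\big)-\lambda'c+\sum_t\tr\Big[P_t\Big(\Gamma_t+\bar F_t\big(\M(S_{t-1})+W_t\big)\bar F_t'-S_t\Big)\Big],
\]
and the dual function and dual value are
\[
d(\bP,\lambda)\triangleq\inf_{F_t\in\R^{m\times n},\ S_t\succeq0}L,\qquad
J_d\triangleq\sup_{\bP,\ \lambda\ge0}d(\bP,\lambda).
\]
We keep $S_t\succeq0$ in the domain of the infimum, as is done in the appendix of \cite{li}. A separate multiplier for this constraint is then unnecessary.

\begin{proposition}\label{prop-dual}
For every $T$ and every $\lambda\ge0$,
\[
\sup_{\bP}d(\bP,\lambda)=\psi(\lambda)\triangleq\inf_{S\in\cS}\tr\big(\Lambda(\lambda)S\big)-\lambda'c .
\]
Hence $J_d$ does not depend on $T$, and $J_d\le J^*\le J_p(T)$.
\end{proposition}
\begin{proof}
Suppose that $\psi(\lambda)$ is finite. By Lemma~\ref{lem-rand}, $\cY$ contains a positive definite matrix. SDP duality \cite[Section~5.9]{boyd} then gives $X\in\Sym^n$ with
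\begin{equation}\label{cert}
P\triangleq\Lambda(\lambda)+\M^*(X)\succeq\diag(X,0),\qquad
\inf_{Y\in\cY}\tr\big(\Lambda(\lambda)Y\big)=\tr(X\Omega).
\end{equation}
Take $P_t=P$ for all $t$. Since $\bar F'P\bar F\succeq X$ for every $F$,
\begin{align*}
L&\ge\tr\big[(\Lambda(\lambda)-P)S\big]+\tr(P\Gamma)+\tr\big[X(\M(S)+W)\big]-\lambda'c\\
&=\tr\big(\Lambda(\lambda)\Gamma\big)+\tr(X\Omega)-\lambda'c=\psi(\lambda).
\end{align*}

For the reverse inequality, let $S=\hat S(F,N)\in\cS$. Since $(F,\dots,F)\in\cF_T$, there are $Z_t\succ0$ and $S_t\succeq0$ with
\[
Z_t=\M(S_{t-1})+W_t,\qquad S_t=\Gamma_t+\bar FZ_t\bar F'+\diag(0,N/T).
\]
Summing over $t$ shows that $\sum_tS_t=S$. Choose vectors $z_t$ with $z_t'Z_tz_t=1$, let $e\sim\mathcal N(0,N/T)$, and evaluate $L$ at these $S_t$ and at $F_t=F+ez_t'$. Each term containing $P_t$ has mean zero. Therefore $d(\bP,\lambda)\le\E L=\tr(\Lambda(\lambda)S)-\lambda'c$ for every $\bP$.
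\end{proof}

We can now state the main result.

\begin{theorem}[Strong Duality]\label{thm-dual}
\leavevmode
\begin{enumerate}
\item Let $(T-1)n\ge m$. For every $\ell$, all symmetric $\Lambda_0,\dots,\Lambda_\ell$ and every $c$, we have $J_p(T)=J^*$. If $\Lambda_0$ is coercive or Slater's condition holds, then
\[
J_p(T)=J^*=J_d .
\]
If $\Lambda_0$ is coercive and Problem~\ref{prob} is feasible, a $T$-periodic gain attains this value.
\item Let $(T-1)n<m$, let $\Lambda_0$ be coercive, and put
\[
\nu_T\triangleq\frac{(Tn+1)(Tn+2)-n(n+1)}{2}.
\]
If $\ell<\nu_T$, then $J_p(T)=J^*=J_d$ for every choice of constraints. If $\ell\ge\nu_T$, the constraints can be chosen so that some $\bF\in\cF_T$ satisfies them strictly, while $J_p(T)-J_d$ is finite and larger than any prescribed number.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app-dual}.
\end{proof}

Both statements hold for every plant, so the period $1+\lceil m/n\rceil$ is sharp plant by plant. The duality theorem of \cite{li} is the case $T=1$, $\ell=0$ of the second statement.

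\subsection{Local Minimizers}

A zero duality gap does not by itself exclude local minimizers that are not global. Here the same period excludes them, and no constraint qualification is needed.

\begin{theorem}\label{thm-local}
Let $(T-1)n\ge m$. For every $\bF\in\cF_T$ and every $S^1\in\cS$, there is a continuous path $\bF(\tau)\in\cF_T$ with $\bF(0)=\bF$ and
\begin{equation}\label{segment}
S(\bF(\tau))=(1-\tau)S(\bF)+\tau S^1,\qquad0\le\tau\le1 .
\end{equation}
Hence every local minimizer of Primal Problem~\ref{primal} is optimal among all admissible policies. If instead $(T-1)n<m$ and $\Lambda_0$ is coercive, some finite family of constraints produces a local minimizer that is not global in $\cF_T$.
\end{theorem}
\begin{proof}
Write $\bF=\Psi(F,G)$. Since $G$ has at least $m$ columns, it has a polar decomposition $G=(GG')^{1/2}O$ with $OO'=I_m$. Let $(F(\tau),N(\tau))$ be the coordinates \eqref{coord} of the right-hand side of \eqref{segment}. Then $\bF(\tau)=\Psi\big(F(\tau),N(\tau)^{1/2}O\big)$ is the required path. If $\bF$ and $S^1$ are feasible and $S^1$ has the lower cost, the whole path is feasible and the cost decreases strictly along it. So $\bF$ is not a local minimizer. The last assertion is proved in Appendix~\ref{app-sharp}.
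\end{proof}

\subsection{Periodic Primal-Dual Algorithm}

The derivative of $L$ with respect to $S_t$ vanishes when
\begin{equation}\label{eval}
P_t=\Lambda(\lambda)+\M^*\big(\bar F_{t+1}'P_{t+1}\bar F_{t+1}\big).
\end{equation}
In terms of $X_t=\bar F_t'P_t\bar F_t$, this system becomes $X_t=\T^*(X)_t+\bar F_t'\Lambda(\lambda)\bar F_t$. It therefore has a unique solution for $\bF\in\cF_T$. The derivative of $L$ with respect to $F_t$ is $2(P_{t,21}+P_{t,22}F_t)Z_t$, and it vanishes when
\begin{equation}\label{improve}
P_{t,21}+P_{t,22}F_t=0 .
\end{equation}
These formulas lead to an iteration that acts directly on the gains.

\begin{algo}[Periodic Primal-Dual Algorithm]\label{alg}
Choose $\bF^0\in\cF_T$, $\mu>0$ and $\alpha>0$. For $s=0,1,\dots$, repeat:
\begin{enumerate}
\item \textbf{moment update:} compute the matrices $Z_t$ and $S(\bF^s)$ from \eqref{lyap};
\item \textbf{dual update:} set $\lambda_i=\exp\big(g_i(S(\bF^s))/\mu\big)$ and solve \eqref{eval} with the gains $\bF^s$;
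\item \textbf{primal update:} set $F_t^{s+1}=F_t^s-2\alpha(P_{t,21}+P_{t,22}F_t^s)Z_t$.
\end{enumerate}
\end{algo}

Its behavior is governed by the penalized cost
\[
f(\bF)\triangleq\phi(S(\bF)),\qquad
\phi(S)\triangleq\tr(\Lambda_0S)+\mu\sum_{i=1}^\ell\exp\big(g_i(S)/\mu\big).
\]

\begin{theorem}\label{thm-alg}
Let $(T-1)n\ge m$ and let $\Lambda_0$ be coercive. For all $\mu>0$ and $b\in\R$ there is $\bar\alpha>0$ with the following property. If $\alpha<\bar\alpha$, then for Lebesgue-almost every $\bF^0$ with $f(\bF^0)\le b$, the iterates stay in $\cF_T$ and converge to a global minimizer $\bF^\infty$ of $f$. If Problem~\ref{prob} is feasible, then
\[
\tr\big(\Lambda_0S(\bF^\infty)\big)\le J^*+\mu\ell,\qquad
g_i\big(S(\bF^\infty)\big)\le\mu\log\Big(\ell+\frac{J^*-\psi(0)}{\mu}\Big).
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app-alg}.
\end{proof}

Both error terms tend to zero with $\mu$.

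\section{Relation Between Optimality Conditions and PI}\label{sec-pi}

For $T=1$, equations \eqref{eval} and \eqref{improve} are the policy evaluation and policy improvement steps of PI \cite[Theorem~3]{li}. For $T>1$ they appear to involve $T$ different Q-functions. The next theorem shows that there is only one.

\begin{theorem}\label{thm-pi}
Let $\bF\in\cF_T$, $\lambda\ge0$ and $\bP$ satisfy \eqref{eval} and \eqref{improve} for all $t$.
\begin{enumerate}
\item The matrices $P=P_t$ and $X=\bar F_t'P_t\bar F_t$ do not depend on $t$, and $P_{22}(F_i-F_j)=0$ for all $i,j$.
\item If, in addition, $\bF$ is feasible, $\lambda_ig_i(S(\bF))=0$ for all $i$, and $P_{22}\succeq0$, then $\bF$ solves Problem~\ref{prob}.
\end{enumerate}
Conversely, if $(T-1)n\ge m$ and Slater's condition holds, every local minimizer of Primal Problem~\ref{primal} satisfies all these conditions for some $\lambda$ and $\bP$.
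\end{theorem}
\begin{proof}
Let $X_t=\bar F_t'P_t\bar F_t$ and $K_t=\diag(X_t,0)-\M^*(X_{t+1})$. By \eqref{eval} and \eqref{improve},
\begin{equation}\label{square}
\Lambda(\lambda)-K_t=P_t-\diag(X_t,0)=[-F_t\ \ I_m]'P_{t,22}[-F_t\ \ I_m].
\end{equation}
This symmetric matrix annihilates $\bar F_t$, so $\bar F_i'(K_i-K_j)\bar F_j=0$. By Lemma~\ref{lem-couple} the $X_t$ coincide. The first statement now follows from \eqref{eval} and \eqref{improve}.

Since $P=\Lambda(\lambda)+\M^*(X)$, every $Y\in\cY$ satisfies
\begin{equation}\label{gapid}
\tr\big(\Lambda(\lambda)Y\big)=\tr(X\Omega)+\tr\big[(P-\diag(X,0))Y\big].
\end{equation}
If $P_{22}\succeq0$, then by \eqref{square} the last term is nonnegative, and it vanishes at $Y=S(\bF)-\Gamma$. Complementary slackness gives $\tr(\Lambda_0S(\bF))=\psi(\lambda)\le J^*$, which proves the second statement.

For the converse, a local minimizer $\bF$ attains $J^*$ by Theorem~\ref{thm-local}. Slater's condition gives $\lambda\ge0$ with $\psi(\lambda)=J^*$. Hence complementary slackness holds and $S(\bF)$ attains $\psi(\lambda)$. Take $X$ and $P$ from \eqref{cert}, so that $P_{22}\succeq0$. By \eqref{gapid} and $Z_t\succ0$, we have $(P-\diag(X,0))\bar F_t=0$ for all $t$. This gives \eqref{improve} and $\bar F_t'P\bar F_t=X$, and the latter gives \eqref{eval}.
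\end{proof}

The optimal gains are thus different ways of breaking a tie in one policy improvement step. If all $\Lambda_i\succeq0$ and $\Lambda_{0,22}\succ0$, then $X\succeq0$ and $P_{22}\succ0$. There is then no tie and the gains coincide, which recovers the optimality of a static gain under convex constraints \cite{zhao}.

\begin{example}
Let $x_{k+1}=u_k+w_k$ be scalar, with $\gamma=1/2$, $\sigma_w^2=3$, $\Gamma=0$ and $\Lambda_0=I_2$. Impose the two constraints
\[
\pm2S_{12}\le3(S_{22}-2),
\]
which ask for an energetic input that is weakly correlated with the state. Every admissible policy has $S_{11}=S_{22}/2+3$. The constraints force $S_{22}\ge2$, so $J^*=6$, attained only at $S=\diag(4,2)$. The multipliers $\lambda_1=\lambda_2=1/4$ and $P=\diag(1,0)$ give $J_d=6$.

A static gain must have $F^2<2$, and then $S_{11}=6/(2-F^2)$. It is feasible exactly when $|F|\ge1$, so $J_p(1)=12$.

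For $T=2$ we have $W_0=1$ and $W_1=2$. The gains $F_0=1$ and $F_1=-1/2$ give $Z_0=4/3$ and $Z_1=8/3$ in \eqref{lyap}. Hence $S(\bF)=\diag(4,2)$ and $J_p(2)=6$. Here $P_{22}=0$, in agreement with Theorem~\ref{thm-pi}.
\end{example}

\section{Conclusion}\label{sec-con}

For quadratic costs, periodic linear feedback and randomized linear feedback are the same policy class in different coordinates. With period $1+\lceil m/n\rceil$, the stochastic LQR problem therefore keeps its zero duality gap under any number of quadratic constraints, and it has no spurious local minimizers. No shorter period has either property. Our proofs use full state observation and nonsingular additive noise. Removing these assumptions, and finding a convergence rate and a sample-based version of Algorithm~\ref{alg}, are left open.

\appendix
\section{Proof of Theorem~\ref{thm-dual}}\label{app-dual}

\subsection{Proof for $J_d=J^*$}

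By Proposition~\ref{prop-dual}, $J_d=\sup_{\lambda\ge0}\psi(\lambda)$. This is the dual value of a convex program over $\cS$ whose value is $J^*$. Under Slater's condition the two values agree, and the supremum is attained when it is finite \cite[Section~5.3.2]{boyd}.

If $\Lambda_0$ is coercive, let
\[
\omega(z)=\inf\{\tr(\Lambda_0S):S\in\cS,\ g_i(S)\le z_i\text{ for all }i\}.
\]
This function is convex and bounded below, and it is finite for large $z$. It is lower semicontinuous because the sublevel sets of the cost are compact. By the Fenchel--Moreau theorem, $J^*=\omega(0)=\omega^{**}(0)=\sup_{\lambda\ge0}\psi(\lambda)$.

\subsection{Proof for $J_p(T)=J^*$}

If $(T-1)n\ge m$, the set \eqref{image} is all of $\cS$. Hence $J_p(T)=J^*$, and in the coercive and feasible case the value is attained by compactness. This completes the proof of the first statement.

Now let $\Lambda_0$ be coercive and $\ell<\nu_T$. If Problem~\ref{prob} is infeasible, both values are $+\infty$. Otherwise we combine \eqref{image} with the rank argument of Barvinok and Pataki \cite{barvinok,pataki}, which Beck \cite{beck} used similarly for quadratic matrix programs. The optimal set of the SDP is nonempty, convex and compact, so it has an extreme point $S=\Gamma+UU'$, where $U$ has full column rank $r$. If $r>Tn$, then $r(r+1)/2>n(n+1)/2+\ell$. Hence some nonzero $D=U\Delta U'$ with $\Delta\in\Sym^r$ satisfies $D_{11}=\M(D)$ and $\tr(\Lambda_iD)=0$ for all $i\ge1$. For small $\epsilon$, both $S\pm\epsilon D$ are feasible, and therefore both are optimal. This contradicts extremality. So $r\le Tn$, and \eqref{image} gives $J_p(T)=J^*$.

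\subsection{Sharpness}\label{app-sharp}

Let $(T-1)n<m$ and let $\Lambda_0$ be coercive. We work with $Y=S-\Gamma$. Fix $F\in\cF$ and $N_0\succeq0$ of rank $(T-1)n+1$. Then $Y^0=\hat S(F,N_0)-\Gamma$ has rank $Tn+1$. Let $\Pi$ be the orthogonal projector onto its kernel, and define
\[
\mathcal E=\{D\in\Sym^{n+m}:\Pi D=0,\ D_{11}=\M(D)\},\qquad h(Y)=\tr\big[\Lambda_0(Y-Y^0)\big].
\]
We have $\Pi\bar F=0$, and the map $D\mapsto D_{11}-\M(D)$ sends the matrices $\bar FZ\bar F'$ onto $\Sym^n$. Hence $\dim\mathcal E=\nu_T\ge2$. Choose a nonzero $D\in\mathcal E$ with $\tr(\Lambda_0D)=0$. It is indefinite, since otherwise a level set of $h$ in $\cY$ would contain a ray.

For $a>0$, the matrix $\hat S(F,aN_0)-\Gamma$ lies in $Y^0+\mathcal E$. By coercivity, its value $\kappa$ under $h$ tends to $+\infty$ with $a$. Fix $a$ with $\kappa>0$ as large as desired, and move from this matrix in the direction $D$ as far as semidefiniteness allows. We reach $Y^1\in\cY\cap(Y^0+\mathcal E)$ with $\rank Y^1\le Tn$ and $h(Y^1)=\kappa$.

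Choose affine functions $q_1,\dots,q_{\nu_T-1}$ whose common zero set in $Y^0+\mathcal E$ is the line through $Y^0$ and $Y^1$. Let $q_{\nu_T}$ be minus their sum. For $\epsilon>0$, impose
\begin{equation}\label{cone}
q_i(Y)+\tr(\Pi Y)\le\epsilon\,h(Y),\qquad i=1,\dots,\nu_T,
\end{equation}
repeating a constraint if $\ell>\nu_T$. The point $Y^0$ is feasible, so $-\infty<\psi(0)\le J_d\le\tr[\Lambda_0(\Gamma+Y^0)]$. The point $Y^1$ is strictly feasible, and by \eqref{image} it comes from a periodic gain.

By coercivity, $h$ has a minimizer $Y_\epsilon$ on the closed set of feasible points of $\cY$ with rank at most $Tn$. By \eqref{image}, $h(Y_\epsilon)\le J_p(T)-J_d<\infty$. Adding the inequalities \eqref{cone} gives $h(Y_\epsilon)\ge0$, and comparison with $Y^1$ gives $h(Y_\epsilon)\le\kappa$. In particular, the $Y_\epsilon$ are bounded.

Let $Y$ be a limit point as $\epsilon\to0$. Then $q_i(Y)+\tr(\Pi Y)\le0$ for all $i$. Since $\sum_iq_i=0$, this forces $\Pi Y=0$ and $q_i(Y)=0$ for all $i$. Thus $Y=(1-\tau)Y^0+\tau Y^1$ with $\tau=h(Y)/\kappa\in[0,1]$. If $\tau<1$, then $Y$ has rank $Tn+1$, which is impossible for a limit of matrices of rank at most $Tn$. Therefore $h(Y_\epsilon)\to\kappa$, and the gap exceeds $\kappa/2$ for small $\epsilon$. This proves Theorem~\ref{thm-dual}.

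For the last assertion of Theorem~\ref{thm-local}, let $\tilde D=D+\delta(Y^1-Y^0)$, with $\delta>0$ so small that $\tilde D$ is still indefinite. Then $\tr(\Lambda_0\tilde D)>0$. Use finitely many affine inequalities to confine $Y$ to the line $Y^0+\R\tilde D$. This line meets $\cY$ in a bounded segment, whose interior points have rank $Tn+1$ and whose endpoints have rank at most $Tn$. By \eqref{image}, the continuous map $S(\bF)$ takes exactly two values on the feasible gains, and their costs differ. Every feasible gain is thus a local minimizer, and those with the larger cost are not global. \qed

\section{Proof of Theorem~\ref{thm-alg}}\label{app-alg}

\subsection{Convergence of the Iterates}

The dual update gives $\nabla\phi(S(\bF^s))=\Lambda(\lambda)$. On the equality constraints, $L$ equals $\tr(\Lambda(\lambda)S(\bF))-\lambda'c$, and \eqref{eval} makes its derivatives in the $S_t$ vanish. By the chain rule, $\nabla_{F_t}f=2(P_{t,21}+P_{t,22}F_t)Z_t$. So the algorithm is gradient descent on the analytic function $f$.

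The set $\mathcal K=\{\bF\in\cF_T:f(\bF)\le b\}$ is compact. Indeed, $S(\bF)$ is bounded on it and $Z_t\succeq\Omega_t$, so the $Z_t$ and $F_t$ are bounded. Their limits solve \eqref{lyap}, and the limiting gains lie in $\cF_T$ by Lemma~\ref{lem-lyap}. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $\mathcal K$ lies in $\cF_T$, and let $\beta>0$ bound the Hessian of $f$ there. Take $\bar\alpha\le1/\beta$ with $\bar\alpha\|\nabla f\|\le\delta$ on $\mathcal K$. Then
\[
f(\bF^{s+1})\le f(\bF^s)-\frac\alpha2\|\nabla f(\bF^s)\|^2 .
\]
Hence the iterates remain in $\mathcal K$, and they have a limit point $\bF^\infty$, which is critical.

We obtain convergence as in \cite{absil}. Near $\bF^\infty$, the \L ojasiewicz inequality gives $\|\nabla f\|\ge a|f-f(\bF^\infty)|^\vartheta$ for some $a>0$ and $\vartheta\in(0,1)$. Put $r_s=f(\bF^s)-f(\bF^\infty)$, which decreases to zero. If some $r_s=0$, the sequence is constant from then on. Otherwise, concavity of $r\mapsto r^{1-\vartheta}$ gives
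\[
r_s^{1-\vartheta}-r_{s+1}^{1-\vartheta}\ge\frac{(1-\vartheta)a}{2}\|\bF^{s+1}-\bF^s\|
\]
while $\bF^s$ is in that neighborhood. Summing shows that, once the sequence is close enough to $\bF^\infty$, it stays in the neighborhood and has finite length. Thus $\bF^s\to\bF^\infty$.

\subsection{Optimality of the Limit}

We first exclude saddle points, following \cite{saddle}. Since $\alpha\beta<1$, the update map is a local diffeomorphism near $\mathcal K$. At a critical point where the Hessian has a negative eigenvalue, the differential of this map has an eigenvalue larger than one. By the center-stable manifold theorem \cite[Theorem~III.7]{shub}, such a point has a neighborhood with the following property: the points whose forward orbits stay in it lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such critical points in $\mathcal K$, and preimages of null sets under local diffeomorphisms are null. So, for almost every $\bF^0\in\mathcal K$, the Hessian at $\bF^\infty$ is positive semidefinite.

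Write $\bF^\infty=\Psi(F,G)$, $N=GG'$ and $\hat\phi=\phi\circ\hat S$. By Theorem~\ref{thm-equiv}, the function $(F,G)\mapsto\hat\phi(F,GG')$ has zero gradient and positive semidefinite Hessian at this point. We can now use the standard argument for factorized SDPs \cite{burer,journee}. With $C=\nabla_N\hat\phi(F,N)$, the vanishing gradient gives $\nabla_F\hat\phi=0$ and $CG=0$. If $\rank G=m$, then $C=0$. Otherwise, since $G$ has at least $m$ columns, there is a unit vector $z$ with $Gz=0$. For every $y\in\R^m$,
\[
(G+\epsilon yz')(G+\epsilon yz')'=N+\epsilon^2yy',
\]
so the Hessian condition gives $y'Cy\ge0$. In both cases $C\succeq0$ and $\tr(CN)=0$.

Let $S^1\in\cS$, and let $(F(\tau),N(\tau))$ be the coordinates \eqref{coord} of the segment from $S(\bF^\infty)$ to $S^1$. They are differentiable in $\tau$. The derivative of $\phi$ along the segment at $\tau=0$ equals
\[
\lim_{\tau\downarrow0}\frac{\tr\big[C(N(\tau)-N)\big]}{\tau}\ge0 .
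\]
Since $\phi$ is convex, $S(\bF^\infty)$ minimizes $\phi$ over $\cS$.

Finally, comparison with an optimal solution of Problem~\ref{prob} gives $\phi(S(\bF^\infty))\le J^*+\mu\ell$. Both stated bounds follow, because the penalty terms are positive and $\tr(\Lambda_0S)\ge\psi(0)$ on $\cS$. \qed

\end{document}
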